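# The Statistical Cost of Finite Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that stores $n$ independent observations can distinguish two hypotheses with exponentially small error. A learner that keeps only one of $D$ states between observations, or equivalently a *tandem* of agents who each pass on one of $D$ messages, can still drive its error to zero. Prior work bounds the speed of this convergence for binary messages, and shows that the Neyman–Pearson error decays subexponentially only for myopic agents. We ask: *how fast can the error decay under the best strategy, for a given amount of memory?*

Suppose the log-likelihood ratio has finite variance and $D\ge 2\log^*n+O(1)$. We show that the optimal Bayesian error is $\exp(-\Theta(\min\{n,\sqrt{Dn}\}))$ and that the optimal Neyman–Pearson error is $\exp(-\Theta(\min\{n,Dn/\log n\}))$. We also determine the full trade-off between the two types of error. For fixed $D\ge5$, the same exponents hold up to iterated logarithms. In the Bayesian case this loss is unavoidable, and the logarithm is iterated $D-O(1)$ times. Finally, whenever the Stein exponent is finite, the Neyman–Pearson error is subexponential for every fixed $D$ and every strategy. This settles a question left open by Tay, Tsitsiklis and Win.

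## 1 Introduction

Many learning systems replace their data by a short summary as they go. A streaming algorithm overwrites its state, and a sensor forwards a few bits to its neighbor. Each summary is both a judgment about the data so far and the input to the next step. A rule that gives the best immediate judgment can therefore be a poor one for later decisions.

As a running example, consider a file that passes through $n$ reviewers. Each reviewer makes an independent check, reads the previous reviewer's grade on a $D$-point scale, and replaces it with a new grade. The last grade determines the decision. If the evidence from each check is bounded and every reviewer reports a best guess, the reviewers soon copy one another. Cover (1969) and Koplowitz (1975) showed that coordinated rules can avoid this: a constant number of grades suffices for the error to vanish.

This leaves the question of speed: *what is the smallest error attainable with $n$ observations and $D$ messages?* Tay, Tsitsiklis and Win (2007, 2008) studied it for $D=2$. We study it for general $D$, with arbitrary time-varying and randomized rules. Our findings are as follows.

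1. Error probabilities $e^{-a}$ and $e^{-b}$, with $2\le a\le b$, require $\Omega\big(b+b(a+\log b)/D\big)$ observations. This is tight once $D\ge2\log^*b+O(1)$ (Theorem 5.1).
2. Consequently, exponential decay takes order $n$ messages under the Bayesian criterion, and order $\log n$ messages under the Neyman–Pearson criterion.
3. For fixed $D\ge5$, the Bayesian exponent is $\sqrt n$ divided by a slowly growing factor. This factor lies between powers of the $(D-1)$-fold and $(D-4)$-fold logarithms of $n$ (Theorem 5.2).
4. For fixed $D$, the Bayesian error is subexponential without any moment assumption. The Neyman–Pearson error is subexponential whenever $\mathrm{KL}(P_0\|P_1)<\infty$ (Theorem 5.3).

## 2 Related Work

### 2.1 Finite-Memory Tests and Tandem Networks

Hellman and Cover (1970) determined the limiting error of time-invariant finite-memory tests. Time-varying tests can be consistent by waiting for long runs of observations (Cover, 1969; Koplowitz, 1975). Berg et al. (2024) survey this area. The same model appears in decentralized detection (Papastavrou and Athans, 1992; Ho et al., 2015) and in social learning (Drakopoulos et al., 2013). Kanoria and Montanari (2011) study the analogous question on regular trees.

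The closest work is that of Tay et al. (2007, 2008), on binary messages. They proved that the Bayesian error is subexponential. With finite KL divergences, they bounded it below by $\Omega(e^{-cn^d})$ for every $d>1/2$. Under a further tail condition, they obtained $\Omega(e^{-c(\log n)^d})$ for every $d>1$. For the Neyman–Pearson criterion, they proved subexponential decay for myopic agents and left general strategies open.

We strengthen their finite-divergence bound to $e^{-o(\sqrt n)}$ and extend it to every fixed $D$. Our constructions show that their second bound does not extend to $D\ge5$. To our knowledge, the dependence of either error on $D$ was not previously known.

### 2.2 Amplification and Space-Bounded Computation

Our constructions use the alternating AND/OR amplification of Moore and Shannon (1956) and Valiant (1984). Quadratic lower bounds on the cost of amplification are known for contact networks and read-once formulas (Moore and Shannon, 1956; Boppana, 1985). They do not cover tandems, which may use each observation differently in each state. Evaluating a formula with one extra state per layer is standard in work on the coin problem (Brody and Verbin, 2010), which concerns constant error and vanishing bias.

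Our lower bounds track the Bayes risk over all priors, a measure of information that goes back to DeGroot (1962). We integrate its logarithm and show that this potential grows by at most a constant per state and step. Potential arguments of a similar shape appear in lower bounds for deterministic approximate counting (Ajtai et al., 2022; Wang, 2025).

## 3 Background: Tandems and Bayes Costs

**Modeling and Notation.** Let $P_0\ne P_1$ be mutually absolutely continuous distributions. Under hypothesis $H_i$, the observations $X,X_1,X_2,\dots$ are i.i.d. with law $P_i$. We also write $P_i$ and $\mathbb E_i$ for probability and expectation under $H_i$. For a random element $Z$, let $\Lambda_Z$ be its log-likelihood ratio of $H_0$ to $H_1$.

Logarithms are natural, $\log^{(j)}$ is the $j$-fold logarithm, and $\log^*x$ is the least $j$ with $\log^{(j)}x\le1$. The constants $c,C>0$ may change between occurrences. All constants may depend on $P_0$, $P_1$ and the level $\alpha_0$ defined below. They depend on $D$ only when $D$ is said to be fixed.

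**Assumption 3.1.** $I:=\max\{\mathrm{KL}(P_0\|P_1),\mathrm{KL}(P_1\|P_0)\}<\infty$.

**Assumption 3.2.** $\sigma^2:=\max_i\mathbb E_i[\Lambda_X^2]<\infty$.

The second assumption implies the first. It holds for Gaussian observations and for all finite observation alphabets. We use each assumption only where it is stated.

### 3.1 Tandems

A *tandem* with $n$ agents and $D\ge2$ messages starts from a constant $M_0$. Agent $t$ computes $M_t\in\{1,\dots,D\}$ from $M_{t-1}$, $X_t$ and private randomness, by a rule that may depend on $t$ and $n$. The decision is a function of $M_n$. Its error probabilities are $\alpha:=P_0(\text{reject }H_0)$ and $\beta:=P_1(\text{accept }H_0)$.

### 3.2 Bayes Costs and Break-Even Points

For $\lambda\in\mathbb R$, let $R_Z(\lambda)$ be the least value of $\alpha+e^\lambda\beta$ among tests based on $Z$. With $r(x):=\min\{1,e^x\}$,
$$R_Z(\lambda)=\mathbb E_0\,r(\lambda-\Lambda_Z)=e^\lambda\,\mathbb E_1\,r(\Lambda_Z-\lambda).\tag{1}$$

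For a finite-valued $M$, write $p_m:=P_0(M=m)$ and $q_m:=P_1(M=m)$, and discard values of probability zero. We call $\lambda_m:=\log(p_m/q_m)$ the *break-even point* of $m$. It is optimal to accept $H_0$ at $m$ when $\lambda\le\lambda_m$, and to reject when $\lambda\ge\lambda_m$.

**Proposition 3.3 (Standard properties).**

1. If $Z'$ is a randomized function of $Z$, then $R_{Z'}\ge R_Z$.
2. $0<R_Z\le r$. Moreover, $R_Z(\lambda)$ is nondecreasing and $e^{-\lambda}R_Z(\lambda)$ is nonincreasing.
3. $R_M(\lambda)=\sum_mp_m\,r(\lambda-\lambda_m)$. If $Y$ is independent of $M$ under both hypotheses, then $R_{(M,Y)}(\lambda)=\sum_mp_mR_Y(\lambda-\lambda_m)$.
4. The function $h_Z:=1-R_Z/r$ satisfies $h_Z(\lambda)\le P_0(\Lambda_Z>\lambda)$ for $\lambda\ge0$, and $h_Z(\lambda)\le P_1(\Lambda_Z<\lambda)$ for $\lambda\le0$.

*Proof.* A test based on $Z'$ is a randomized test based on $Z$, which gives item 1. The other items follow from (1) and $\Lambda_{(M,Y)}=\Lambda_M+\Lambda_Y$. ∎

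## 4 Problem Formulation: Consistent Learning May Still Be Slow

We measure the effect of memory through the number of observations needed for given errors, and through the best errors for a given number of observations.

**Definition 4.1 (Sample complexity).** $n^\star(D;a,b)$ is the least number of agents in a tandem with $D$ messages such that $\alpha\le e^{-a}$ and $\beta\le e^{-b}$. It is infinite if there is no such tandem.

**Definition 4.2 (Error exponents).** Fix $\alpha_0\in(0,1)$. Taking suprema over tandems with $n$ agents and $D$ messages, let
$$E_{\rm B}(n,D):=\sup\,\log\frac1{\alpha+\beta},\qquad E_{\rm NP}(n,D):=\sup_{\alpha\le\alpha_0}\log\frac1\beta .$$

Weighting the errors by any fixed nondegenerate prior changes $E_{\rm B}$ by $O(1)$. With unlimited memory and Assumption 3.1, both exponents are $\Theta(n)$. The upper bound follows from a standard consequence of data processing. If an event determined by $W$ observations and independent randomness has probability $x>0$ under one hypothesis and $y$ under the other, then
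$$x\log(1/y)\le WI+\log2.\tag{2}$$
The next section determines how much of this linear growth survives with $D$ messages.

## 5 The Cost of Forgetting

### 5.1 The Optimal Rates

**Theorem 5.1 (Samples, memory and confidence).** Under Assumption 3.2, for $2\le a\le b$ and $D\ge2\log^*b+C$,
$$n^\star(D;a,b)=\Theta\Big(b+\frac{b\,(a+\log b)}{D}\Big).$$
For large $n$ and $D\ge2\log^*n+C$,
$$E_{\rm B}(n,D)=\Theta\big(\min\{n,\sqrt{Dn}\}\big),\qquad E_{\rm NP}(n,D)=\Theta\Big(\min\Big\{n,\frac{Dn}{\log n}\Big\}\Big).$$
The lower bound on $n^\star$ and the upper bounds on the exponents hold for every $D\ge2$. The statement about $E_{\rm B}$ needs only Assumption 3.1.

The case $a>b$ follows by exchanging the hypotheses. Some growth condition on $D$ is necessary, as the next theorem shows.

**Theorem 5.2 (Fixed memory).** Fix $D$. Under Assumption 3.1, $E_{\rm B}(n,D)=o(\sqrt n)$. Under Assumption 3.2, if $D\ge5$ and $n$ is large, then
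$$\frac{\sqrt n}{(\log^{(D-4)}n)^{C}}\le E_{\rm B}(n,D)\le\frac{C\sqrt n}{(\log^{(D-1)}n)^{1/20}},$$
$$\frac{n}{\log n\,(\log^{(D-3)}n)^{C}}\le E_{\rm NP}(n,D)\le\frac{Cn}{\log n}.$$

**Theorem 5.3 (Subexponential decay).** Without any moment assumption, $E_{\rm B}(n,D_n)=o(n)$ if and only if $D_n=o(n)$. If $\mathrm{KL}(P_0\|P_1)<\infty$, then $E_{\rm NP}(n,D)=o(n)$ for every fixed $D$.

The last hypothesis cannot simply be dropped. Suppose $P_0(\Lambda_X>x)=x^{-1/2}$ for large $x$, and accept $H_0$ exactly when some $\Lambda_{X_t}$ exceeds $n^{3/2}$. This test uses two messages, has $\alpha\to0$, and has $\beta\le ne^{-n^{3/2}}$.

The argument has four steps.

*Step 1: an observation helps mainly near a break-even point* (Section 5.2). Far from the break-even points of the current message, a new observation rarely changes the optimal decision. There are at most $D$ such points, so the area under the logarithmic cost curve grows by $O(D)$ per step. Exponents $a$ and $b$ require area $\Omega(ab)$.

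*Step 2: a long, flat cost curve requires extra area* (Section 5.3). If $\beta=e^{-b}$, the lowest cost ever reached is nearly constant on many long intervals of $\lambda$. Measuring the cost relative to these constants raises the required area to $\Omega(b\log b)$, even when $\alpha$ is constant.

*Step 3: a fixed memory cannot use every scale* (Section 5.4). There are at most $D-1$ gaps between break-even points. Among $D$ widely separated scales, one therefore contains no gap. The area grows slowly over a time window matched to that scale.

*Step 4: each extra message gives one round of amplification* (Section 5.5). A round increases the attainable exponents almost exponentially while nearly preserving the area per observation. About $\log^*n$ rounds suffice.

We now state these steps precisely. The proofs are in Appendix A.

### 5.2 Memory vs. Area

Define the *gain* and the *area* of $Z$ by
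$$g_Z(\lambda):=\log\frac{r(\lambda)}{R_Z(\lambda)},\qquad\Phi(Z):=\int_{\mathbb R}g_Z(\lambda)\,d\lambda .$$
Proposition 3.3 gives $R_Z/r\ge R_Z(0)$. Since $g_Z=-\log(1-h_Z)$, it follows that
$$0\le g_Z\le g_Z(0),\qquad g_Z\le h_Z/R_Z(0),\qquad g_Z(\lambda)\to0\ \text{ as }|\lambda|\to\infty.\tag{3}$$

**Proposition 5.4.**

1. Let $M'$ be a randomized function of $(M,Y)$, where $M$ is finite-valued and $Y$ is independent of $M$ under both hypotheses. Then $\log\big(R_M(\lambda)/R_{M'}(\lambda)\big)\le\max_mg_Y(\lambda-\lambda_m)$.
2. Under Assumption 3.1, every finite tuple of observations has finite area. Every tandem with $D$ messages satisfies $\Phi(M_t)-\Phi(M_s)\le(t-s)D\,\Phi(X)$ for $s\le t$.
3. If $\alpha+\beta\le e^{-E}$ with $E\ge0$, then $\int_{-E}^Eg_{M_n}\ge E^2$. If $\alpha\le e^{-a}$ and $\beta\le e^{-b}$ with $2\le a\le b$, then $\Phi(M_n)\ge ab/16$.

Since $\Phi(M_0)=0$, every tandem satisfies the explicit bound
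$$\alpha+\beta\ge\exp\big(-\sqrt{Dn\,\Phi(X)}\big).$$

### 5.3 Memory vs. Neyman–Pearson Error

When $a$ is constant, Proposition 5.4 still allows $b$ to grow linearly. To rule this out, we subtract a constant from the cost curve before taking its logarithm. The constant is chosen separately on each interval of $\lambda$, using the whole history of the tandem.

**Proposition 5.5.** Suppose $\mathrm{KL}(P_0\|P_1)<\infty$. Let a tandem with $n$ agents and $D$ messages have $\alpha\le\alpha_0$ and $\beta\le e^{-b}$, where $b\ge C$. Put
$$K:=\lfloor\sqrt b/2\rfloor,\qquad\varepsilon:=\max\Big\{\frac2K,\ \int_{K/2}^\infty h_X\Big\}.$$
Then $\varepsilon\to0$ as $b\to\infty$, and
$$\frac{K^2}2\log\frac{1-\alpha_0}{4\varepsilon}\le n\Big(2+D\int_{\log\varepsilon}^\infty g_X\Big).\tag{4}$$
Under Assumption 3.2, this implies $b\log b\le CDn$.

### 5.4 Unused Scales vs. Growth of Area

The *gaps* of a message are the distances between its consecutive break-even points.

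**Proposition 5.6.** Fix $D$ and suppose Assumption 3.1 holds. There are a constant $C$ and a function $B:\mathbb N\to(0,\infty)$ such that the following holds for every tandem with $D$ messages. If $w\ge1$, $1\le W\le t$, and $M_t$ has no gap in $(w,B(W)]$, then
$$\Phi(M_t)-\Phi(M_{t-W})\le Cw^2 .$$
Under Assumption 3.2, one can take $B(W)\le\exp(CW^3)$.

The bound on the gain does not depend on $W$. The reason is that sending a likely transition to a distant break-even point destroys more area than the window can create. All likely transitions from an important state must then end in one small cluster, so little is learned from them.

### 5.5 Extra Messages vs. Amplification

Write $N(D;a,b):=\max\{n^\star(D;a,b),n^\star(D;b,a)\}$. The following bounds use deterministic rules and no moment assumption.

**Proposition 5.7.**

1. If $2\le a\le b$ and $D\ge2\log^*b+C$, then $N(D;a,b)\le C\big(b+b(a+\log b)/D\big)$.
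2. For fixed $D\ge5$, fixed $a\ge2$ and large $b$,
$$N(D;b,b)\le b^2(\log^{(D-4)}b)^C,\qquad N(D;a,b)\le b\log b\,(\log^{(D-3)}b)^C.$$

## 6 Conclusion and Future Work

We determined, up to constant factors, how many observations a finite-memory learner needs to test two simple hypotheses once it has at least $2\log^*n+O(1)$ states. We also showed that no fixed memory attains a Bayesian exponent of order $\sqrt n$, or a linear Neyman–Pearson exponent, when the divergences are finite.

For fixed $D$, our Bayesian bounds differ by three in the number of iterated logarithms, and our Neyman–Pearson bounds differ by an iterated-logarithm factor. Closing these gaps remains open, as do the rates for $D=3,4$ and the leading constants in Theorem 5.1.

## A Proofs

### A.1 Proof of Proposition 5.4

For the first item, Proposition 3.3 gives
$$R_{M'}(\lambda)\ge\sum_mp_m\,r(\lambda-\lambda_m)\,e^{-g_Y(\lambda-\lambda_m)}\ge R_M(\lambda)\,e^{-\max_mg_Y(\lambda-\lambda_m)}.$$

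For the second item, (3) and Proposition 3.3(4) give
$$\int_0^\infty g_Z\le\frac{\mathbb E_0(\Lambda_Z)_+}{R_Z(0)},\qquad\int_{-\infty}^0g_Z\le\frac{\mathbb E_1(-\Lambda_Z)_+}{R_Z(0)}.\tag{5}$$
Each right-hand side is finite when the corresponding KL divergence is finite. Now apply the first item to one step of the tandem, bound the maximum by the sum over $m$, and integrate. This gives $\Phi(M_{t+1})-\Phi(M_t)\le D\,\Phi(X)$.

For the third item, use $R_{M_n}(\lambda)\le\alpha+e^\lambda\beta$. In the first case, this gives $g_{M_n}(\lambda)\ge E-|\lambda|$, whose integral over $[-E,E]$ is $E^2$. In the second case, for $0\le\lambda\le b/2$,
$$R_{M_n}(\lambda)\le e^{-a}+e^{-b/2}\le2e^{-a/2}.$$
Hence $g_{M_n}\ge a/2-\log2\ge a/8$ on that interval. ∎

### A.2 Proof of Proposition 5.5

Write $g=g_X$, $h=h_X$ and $R_t=R_{M_t}$. Since $\int_0^\infty h\le\mathbb E_0(\Lambda_X)_+<\infty$, we have $\varepsilon\to0$. Put $\theta:=(1-\alpha_0)/2$. For large $b$, we have $\varepsilon<1$ and
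$$R_n(\lambda)\le\alpha_0+e^{-b/2}\le1-\theta\qquad\text{for }0\le\lambda\le b/2.$$

**Flat intervals.** The function $R_*:=\min_{0\le t\le n}R_t$ is nondecreasing and takes values in $[0,1]$. Divide $[0,2K^2]\subseteq[0,b/2]$ into $K$ intervals of length $2K$. On at least $K/2$ of them, $R_*$ increases by at most $2/K$. Let $U$ be the union of the right halves of these intervals. Its measure is at least $K^2/2$.

Fix $\lambda\in U$, and let $[u,u+2K]$ be its interval, so that $\lambda\ge u+K$. Define
$$F_t:=R_t(\lambda)-R_*(u)+\varepsilon.$$
Then $F_t\ge\varepsilon$ for all $t$. Since $R_0(\lambda)=1$, we have $F_0\ge\theta$. At a time $\tau$ with $R_\tau(u+2K)=R_*(u+2K)$, we have $F_\tau\le2/K+\varepsilon\le2\varepsilon$.

**One step.** Call a value $m$ of $M_t$ *low* if $\lambda-\lambda_m\ge K/2$, *high* if $\lambda-\lambda_m\le\log\varepsilon$, and *middle* otherwise. Let $S_{\rm lo}$, $S_{\rm hi}$ and $S_{\rm mid}$ be the sums of $p_m\,r(\lambda-\lambda_m)$ over these classes. They add up to $R_t(\lambda)$. Put
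$$\gamma_t(\lambda):=\sum_{m\text{ middle}}g(\lambda-\lambda_m),\qquad\xi_t(\lambda):=\sum_{m\text{ low or high}}p_m\,r(\lambda-\lambda_m)\,h(\lambda-\lambda_m).$$
These two definitions make sense for every real $\lambda$, and
$$\int_{\mathbb R}\gamma_t\le D\int_{\log\varepsilon}^\infty g,\qquad\int_{\mathbb R}\xi_t\le\int_{K/2}^\infty h+\int_{-\infty}^{\log\varepsilon}e^x\,dx\le2\varepsilon.\tag{6}$$

Every value that is not low has $\lambda_m>u+K/2$. Therefore
$$R_*(u)\le R_t(u)\le S_{\rm lo}+e^{-K/2}\le S_{\rm lo}+\varepsilon,$$
so $Q:=S_{\rm lo}-R_*(u)+\varepsilon$ is nonnegative. We have $F_t=Q+S_{\rm hi}+S_{\rm mid}$. Items 1 and 3 of Proposition 3.3 give
$$F_{t+1}\ge Q+S_{\rm hi}+e^{-\gamma_t(\lambda)}S_{\rm mid}-\xi_t(\lambda)\ge e^{-\gamma_t(\lambda)}F_t-\xi_t(\lambda).$$
Since $F_{t+1}\ge\varepsilon$, it follows that
$$\log\frac{F_t}{F_{t+1}}\le\gamma_t(\lambda)+\frac{\xi_t(\lambda)}\varepsilon.$$

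**Summation.** Sum this inequality over $t<\tau$. Its right-hand side is nonnegative for every $t$, so
$$\log\frac\theta{2\varepsilon}\le\sum_{t<n}\Big(\gamma_t(\lambda)+\frac{\xi_t(\lambda)}\varepsilon\Big)\qquad\text{for every }\lambda\in U.$$
The left-hand side is positive for large $b$. Integrating over $U$ and using (6) proves (4).

Under Assumption 3.2, $h(x)\le\sigma^2/x^2$, so $\varepsilon=O(1/K)$. The integral in (4) is at most $\Phi(X)<\infty$. Hence $b\log b\le CDn$. ∎

### A.3 Proof of Proposition 5.6

Write $M=M_{t-W}$, $M'=M_t$, $Z=(M,M')$ and $Y=(X_{t-W+1},\dots,X_t)$. We use $p_m,q_m,\lambda_m$ for the values of $M$, and $\lambda'_{m'}$ for the break-even points of $M'$. Let $\eta\in(0,1/(4D)]$ be chosen later, and set
$$\kappa:=\frac{WI+1}\eta,\qquad B:=2\kappa+2+8e^{2\kappa}D^2W\,\Phi(X).$$
Note that $\eta\ge e^{-\kappa}$.

We may assume $\Phi(M')\ge\Phi(M)$. The pairs $(M,M_s)$, for $t-W\le s\le t$, evolve as a tandem with $D^2$ messages. Proposition 5.4(2) therefore gives
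$$\int_{\mathbb R}\log\frac{R_{M'}}{R_Z}=\Phi(Z)-\Phi(M')\le\Phi(Z)-\Phi(M)\le D^2W\,\Phi(X).\tag{7}$$
The integrand is nonnegative.

Call $m$ *heavy* if $p_m\ge\eta R_M(\lambda_m)$. Call $m'$ a *likely successor* of $m$ if $P_i(M'=m'\mid M=m)\ge\eta$ for some $i$. By (2), both conditional probabilities are then at least $e^{-\kappa}$.

**Likely successors stay close.** We claim that $|\lambda'_{m'}-\lambda_m|\le B/2$ whenever $m$ is heavy and $m'$ is a likely successor of $m$.

Suppose first that $\lambda'_{m'}<\lambda_m-B/2$, and take $\lambda\in[\lambda'_{m'},\lambda_m-\kappa-1]$. An optimal test based on $M'$ rejects $H_0$ at $m'$. A test based on $Z$ can copy it, except that it accepts at $(m,m')$. Thus
$$R_{M'}(\lambda)-R_Z(\lambda)\ge e^{-\kappa}p_m-e^\lambda q_m\ge\tfrac12e^{-\kappa}p_m,$$
while $R_Z(\lambda)\le R_M(\lambda)\le R_M(\lambda_m)\le p_m/\eta$.

Suppose instead that $\lambda'_{m'}>\lambda_m+B/2$, and take $\lambda\in[\lambda_m+\kappa+1,\lambda'_{m'}]$. Switching from acceptance to rejection at $(m,m')$ gives
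$$R_{M'}(\lambda)-R_Z(\lambda)\ge e^{\lambda-\kappa}q_m-p_m\ge\tfrac12e^{\lambda-\kappa}q_m,$$
while $R_Z(\lambda)\le e^{\lambda-\lambda_m}R_M(\lambda_m)\le e^\lambda q_m/\eta$.

In both cases,
$$\log\frac{R_{M'}}{R_Z}\ge\log\Big(1+\frac{\eta e^{-\kappa}}2\Big)\ge\frac{e^{-2\kappa}}4$$
on an interval longer than $B/2-\kappa-1=4e^{2\kappa}D^2W\,\Phi(X)$. This contradicts (7) and proves the claim.

**Clusters add little area to $M$.** Order the values of $M'$ by break-even point, and split them into clusters at every gap larger than $w$. Let $\bar M$ be the cluster containing $M'$. By hypothesis, different clusters are more than $B$ apart. By the claim, all likely successors of a heavy $m$ lie in one cluster. Given $M=m$, this cluster has probability at least $1-D\eta$ under both hypotheses. Therefore
$$R_{\bar M}(\lambda)\ge R_{(M,\bar M)}(\lambda)\ge(1-D\eta)\sum_{m\text{ heavy}}p_m\,r(\lambda-\lambda_m).$$

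If $m$ is not heavy, Proposition 3.3(2) gives
$$p_m\,r(\lambda-\lambda_m)\le\eta R_M(\lambda_m)\,r(\lambda-\lambda_m)\le\eta R_M(\lambda).$$
Hence $R_{\bar M}\ge(1-D\eta)^2R_M\ge e^{-4D\eta}R_M$. Combining this with Proposition 5.4(1), applied to $\bar M$, yields
$$\Phi(\bar M)-\Phi(M)\le D\int_{\mathbb R}\min\{4D\eta,g_Y\}.\tag{8}$$

**$M'$ adds little area to its cluster.** The break-even points of each cluster span an interval, and these intervals have total length at most $Dw$. Outside their interiors, some optimal test is constant on clusters, so $R_{\bar M}=R_{M'}$. Within such an interval, with left endpoint $u$,
$$R_{\bar M}(\lambda)\le e^{\lambda-u}R_{\bar M}(u)=e^{\lambda-u}R_{M'}(u)\le e^{Dw}R_{M'}(\lambda).$$
Thus $\Phi(M')-\Phi(\bar M)\le(Dw)^2$.

**Choice of $\eta$.** It remains to bound the integral in (8) by a constant independent of $W$. Under Assumption 3.1, $g_Y$ is integrable. By dominated convergence, some $\eta=\eta(W)$ makes the integral at most $1$. This choice does not depend on the tandem.

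Under Assumption 3.2, take $\eta=1/(4DW^2)$. Since $\mathbb E_i\Lambda_Y^2\le W^2\sigma^2$, we have $h_Y(\lambda)\le W^2\sigma^2/\lambda^2$. Also $\min\{1,g_Y\}\le2h_Y$. The integral is therefore at most
$$\int_{\mathbb R}\min\Big\{\frac1{W^2},\frac{2W^2\sigma^2}{\lambda^2}\Big\}\,d\lambda=4\sqrt2\,\sigma.$$
For this choice, $\kappa=O(W^3)$, so $B\le\exp(CW^3)$. ∎

### A.4 Proof of Proposition 5.7

Choose an event $A$ with $\pi_0:=P_0(A)>\pi_1:=P_1(A)>0$. We use two basic tests.

**Counting.** Count how many of $k$ observations lie in $A$, and compare the count with $k(\pi_0+\pi_1)/2$. This uses $k+1$ messages. By Hoeffding's inequality, both errors are at most $e^{-c_0k}$, where $c_0:=(\pi_0-\pi_1)^2/2$.

**Runs.** For $x\ge2$, put
$$l:=\Big\lceil\frac{\log(2e^2x)}{\log(\pi_0/\pi_1)}\Big\rceil,\qquad k:=\lceil x\pi_0^{-l}\rceil.$$
Read $k$ blocks of length $l$, and accept $H_0$ exactly when some block lies entirely in $A$. Three messages suffice: a block has succeeded, the current block may still succeed, or the current block has failed. We have $\alpha\le\exp(-k\pi_0^l)\le e^{-x}$, $\beta\le k\pi_1^l\le e^{-2}$, and $kl\le x^C$. The same construction works with the hypotheses exchanged, so
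$$N(3;x,2)\le x^C.\tag{9}$$

The next lemma amplifies either test.

**Lemma A.1.** Let $x_0,\dots,x_{J+1}$ be positive integers such that $x_{j+2}$ divides $x_j$ for $j<J$, and $\sum_{j<J}(\log x_j)/x_{j+1}\le1$. Then
$$N(D+J;x_0,x_1)\le\frac{x_0x_1}{x_Jx_{J+1}}\,N(D;2x_J,2x_{J+1}).$$

*Proof.* Run $k$ copies of a test in succession, and accept $H_0$ only if all of them accept. One additional absorbing message records that a copy has rejected. The errors become at most $k\alpha$ and $\beta^k$. Rejecting only if all copies reject has the symmetric effect. Hence
$$N(D+1;a-\log k,kb)\le k\,N(D;a,b).\tag{10}$$

Set $\theta_J:=2$ and $\theta_j:=\theta_{j+1}-(\log x_j)/x_{j+1}$, so that $\theta_0\ge1$. Apply (10) with $k=x_j/x_{j+2}$, and use the symmetry of $N$:
$$N(D+J-j;\theta_jx_j,\theta_jx_{j+1})\le\frac{x_j}{x_{j+2}}\,N(D+J-j-1;\theta_{j+1}x_{j+1},\theta_{j+1}x_{j+2}).$$
Chaining these inequalities over $j<J$ proves the lemma. ∎

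**First item.** Since $N$ is nonincreasing in $D$, we may assume $D=O(b)$. Let $d$ be the largest power of two with $\lceil2d/c_0\rceil+1\le D/2$. If the constant in the hypothesis is large enough, then $d\ge64$ and $d=\Theta(D)$.

Write $\langle y\rangle$ for the least power of two that is at least $\max\{y,d\}$. Define
$$x_0:=\langle b\rangle,\qquad x_1:=\langle\max\{a,2\log x_0\}\rangle,\qquad x_{j+1}:=\langle(\log x_j)^2\rangle\quad(j\ge1).\tag{11}$$
Then $x_0\ge x_1$. From $x_1$ on, the sequence strictly decreases until it reaches $d$, and then stays there. Let $J\ge1$ be the first index with $x_J=d$. The divisibility condition of Lemma A.1 holds, and
$$\sum_{j<J}\frac{\log x_j}{x_{j+1}}\le\frac12+\sum_{j=2}^Jx_j^{-1/2}\le\frac12+\frac{1/8}{1-2^{-1/2}}<1.$$

To bound $J$, put $u_j:=\sqrt{x_j}/6$. Suppose $j\ge1$, $x_{j+1}>d$ and $u_j\ge6$. Then $x_{j+1}\le2(\log x_j)^2$, which gives $u_{j+1}\le\log u_j$. Once $u_j<6$, only $O(1)$ smaller powers of two remain. Also $x_1<2b$ unless $x_1=d$. Hence $J\le\log^*b+O(1)\le D/2$.

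Apply Lemma A.1 to the counting test on $\lceil2d/c_0\rceil$ observations. The resulting tandem has at most $D$ messages, so
$$N(D;a,b)\le\frac{x_0x_1}{d^2}\Big\lceil\frac{2d}{c_0}\Big\rceil=O\Big(\frac{b\,(a+\log b+D)}D\Big).$$

**Second item.** Take $d=64$ and $J=D-3$. Define $x_0,\dots,x_J$ by (11), and set $x_{J+1}:=1$. For large $b$, we have $x_J>64$, and the conditions of Lemma A.1 hold as above. With (9), we obtain
$$N(D;x_0,x_1)\le x_0x_1(2x_J)^C,\qquad x_J=O\big((\log^{(D-4)}x_1)^2\big).$$
Here $x_0=O(b)$. When $a=b$, we have $x_1=O(b)$. When $a$ is fixed, we have $x_1=O(\log b)$. These give the two stated bounds. ∎

### A.5 Proofs of Theorems 5.1–5.3

**Theorem 5.1.** Consider a tandem with $\alpha\le e^{-a}$ and $\beta\le e^{-b}$, where $2\le a\le b$. Inequality (2) gives $n\ge cb$. Proposition 5.4 gives $n\ge cab/D$. Proposition 5.5, with level $e^{-2}$, gives $n\ge cb\log b/D$; for bounded $b$, this follows from $n\ge1$. Proposition 5.7(1) matches the sum of these three bounds.

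The upper bounds on the exponents follow from the same three results, using level $\alpha_0$ in Proposition 5.5. Here $b\log b\le CDn$ implies $b=O(Dn/\log n)$, because either $b\le\sqrt n$ or $\log b\ge\frac12\log n$. The bound on $E_{\rm B}$ uses only (2) and Proposition 5.4.

For the lower bounds on the exponents, apply Proposition 5.7(1), and let any unused agents forward their message. For $E_{\rm B}$, take $a=b=c\min\{n,\sqrt{Dn}\}$. For $E_{\rm NP}$, take $a=\max\{2,\log(1/\alpha_0)\}$ and $b=c\min\{n,Dn/\log n\}$. For small $c$, both tests use at most $n$ agents. ∎

**Theorem 5.2.** The lower bounds follow from Proposition 5.7(2), and the upper bound on $E_{\rm NP}$ was proved above. Since $E_{\rm B}^2\le\sup\Phi(M_n)$ by Proposition 5.4(3), it remains to bound the area.

Choose a positive integer $w_1$, and define
$$w_{j+1}:=\max\{w_j+1,\lceil B(w_j^3)\rceil\},\qquad j=1,\dots,D.$$
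Each $M_t$ has at most $D-1$ gaps. Hence, for some $j\le D$, it has no gap in $(w_j,w_{j+1}]$. If $t\ge w_D^3$, Proposition 5.6 shows that the preceding $w_j^3$ steps increase the area by at most $Cw_j^2$. This is at most $C/w_1$ per step.

Starting from $t=n$, remove such windows until $t<w_D^3$. Bound the remaining steps by Proposition 5.4(2). Every tandem thus satisfies
$$\Phi(M_n)\le\frac{Cn}{w_1}+D\,\Phi(X)\,w_D^3.\tag{12}$$
Letting $n\to\infty$ and then $w_1\to\infty$ proves $E_{\rm B}=o(\sqrt n)$.

Under Assumption 3.2, $w_{j+1}\le\exp(Cw_j^9)$. For large $w_1$, this gives $w_{j+1}^{10}\le\exp(w_j^{10})$. Take $w_1:=\lfloor(\log^{(D-1)}n)^{1/10}\rfloor$. Then $w_D^{10}\le n$, and (12) gives
$$\Phi(M_n)\le\frac{Cn}{(\log^{(D-1)}n)^{1/10}}.$$
Taking square roots finishes the proof. ∎

**Theorem 5.3.** Fix $K>0$, and let $\delta_K:=\sup_{|x|\ge K}g_X(x)$. At each step, the set of points within distance $K$ of a break-even point has measure at most $2D_nK$. If $\alpha+\beta\le e^{-E}$ with $E\ge0$, then (3) and items 1 and 3 of Proposition 5.4 give
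$$E^2\le n\big(2D_nK\,g_X(0)+2E\,\delta_K\big).$$
If $D_n=o(n)$, it follows that $\limsup E_{\rm B}/n\le2\delta_K$. By (3), $\delta_K\to0$ as $K\to\infty$, so $E_{\rm B}=o(n)$. Conversely, the counting test gives $E_{\rm B}\ge c_0\min\{n,D_n-1\}-\log2$.

For the Neyman–Pearson statement, (5) gives $\int_0^\infty g_X<\infty$. By (3), $\int_{\log\varepsilon}^0g_X=o(\log(1/\varepsilon))$ as $\varepsilon\to0$. Dividing (4) by $\log(1/\varepsilon)$ gives $b\le nD\,\omega(b)$ for large $b$, where $\omega(b)\to0$ and $\omega$ does not depend on the tandem. Hence $E_{\rm NP}(n,D)=o(n)$ for every fixed $D$. ∎
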